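\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\pr}{pr}

\title{Sharp Limits on Record Linkage Accuracy\\ from Marginal Frequency Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of record linkage is limited because different entities can have identical features. The joint distribution of the features is rarely published, so this limit is computed from a model fitted to marginal tables, most simply by treating the fields as independent. We ask how far the true limit can exceed the fitted one. We show that if the true accuracy is $s$, then the accuracy computed from $p$ independent fields is at least $s^p/p$, for every distribution and every population size, and that this is sharp. For the maximum entropy fit to $k$ overlapping tables, a bound of this kind exists if and only if the tables are decomposable. The fitted accuracy is then at least $s^k/k!$, which is sharp for a chain of two-way tables. For every non-decomposable family, the true accuracy can be arbitrarily close to one while the fitted accuracy is arbitrarily close to zero. The bound for independent fields extends to Gaussian mixtures with a loss of at most one eighth. Finally, for two power-law fields, every positive Gaussian copula correlation short of one raises accuracy by a power of the population size.
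\end{abstract}

\section{Introduction}

Record linkage is the task of deciding which records belong to which entities when no identifier is available. Before starting a linkage project, or releasing a file that others might link, one would like to know how well the available fields can tell the entities apart. Johndrow, Lum and Dunson \cite{jld} give a simple limit. If $N$ entities have only $M$ distinct feature vectors, the expected proportion of correct links is at most $M/N$, even without recording errors. To evaluate this for full names in the United States, they combine separate Census tables of given names and surnames under independence and obtain $0.28$. They add that dependence between the two names will tend to lower the figure.

There is a good reason to expect this: among distributions with given marginals, the independent one has the largest entropy. But the number of distinct values is not an entropy, and dependence can raise it. This leads to the question of the present paper. \emph{If the accuracy limit is computed from a fit to marginal tables, how large can the true limit be?}

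Calculations from fitted models are common in disclosure control. The number of identifiable records has been estimated from census tables \cite{golle}, log-linear models \cite{skinner}, decomposable models \cite{takemura} and Gaussian copulas \cite{rocher}. Bounds on re-identification accuracy for a known noise mechanism are given in \cite{carey}. A smaller literature gives bounds valid for every joint distribution with the published margins. Dobra and Fienberg \cite{dobra} bound individual cells, and Yu, Zuzarte and Sevcik \cite{yu} estimate and bound the number of distinct value combinations from one-way frequencies. Closest in purpose to our work are the composition theorems of Bravo-Hermsdorff et al.\ \cite{bravo}, which bound the fraction of records in rare joint cells through the corresponding fractions for single fields. We know of no earlier sharp comparison between the true and fitted accuracies, even for two fields, and no characterization of the tables for which a comparison is possible.

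Our problem is also related to inequalities comparing dependent variables with independent copies. These are known for moments of sums \cite{delapena}, for maxima \cite{kontorovich} and for submodular functions \cite{agrawal}, and in those settings a constant factor is lost. Here the loss is a power, and the comparison law need not be a product.

We find the worst case exactly for independent fields and for Markov chains, and we find its exponent for every decomposable family of tables. For names, a figure of $0.28$ under independence guarantees a true accuracy below $0.75$, and from that figure alone nothing below $\sqrt{0.56}$ can be guaranteed. For all remaining families of tables we show that the fitted accuracy guarantees nothing. We then treat noisy records, and show that large gains from dependence already occur with ordinary power-law name frequencies.

\section{Preliminaries}

Each entity has a vector $x=(x_1,\ldots,x_p)$ of $p\ge2$ fields. Unless stated otherwise, each field takes finitely many values. Suppose the vectors of $N$ entities are drawn independently from $P$, and that two complete, randomly ordered lists of them are to be matched. If $N_m$ entities share the $m$th distinct vector, any rule links each of them correctly with probability at most $1/N_m$, and a random matching within the class attains this. The best expected proportion of correct links is therefore
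\begin{equation}\label{eq:acc}
A_N(P)=\frac{\E M}{N}=\frac1N\sum_x\left[1-\{1-P(x)\}^N\right].
\end{equation}
We call this the \emph{accuracy}. It is also an upper bound on the proportion of correct links when records are noisy.

The published information is a family of marginal tables $P_C$, $C\in\cC$. Here $\cC=\{C_1,\ldots,C_k\}$ consists of $k\ge2$ subsets of $\{1,\ldots,p\}$ that cover all fields, none contained in another. The \emph{fit} $Q$ is the distribution of largest entropy with $Q_C=P_C$ for all $C\in\cC$. This is the usual log-linear fit. For one-way tables it is the independence model.

The family is \emph{decomposable} if it can be ordered so that, for each $i\ge2$, the set $S_i=C_i\cap(C_1\cup\cdots\cup C_{i-1})$ lies in a single earlier table. In that case \cite{lauritzen}
\begin{equation}\label{eq:markov}
Q(x)=P(x_{C_1})\prod_{i=2}^kP(x_{C_i}\mid x_{S_i}).
\end{equation}
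Two examples will be extremal. In a \emph{sunflower}, every field belongs either to exactly one table or to all of them. Thus the tables are disjoint apart from a common, possibly empty, set of stratifying fields such as region. In the \emph{chain}, $C_i=\{i,i+1\}$ for $i=1,\ldots,k$, and the fit is a Markov chain.

The object of interest is the smallest accuracy that the fit can report when the truth is at least $s$:
\[
\Psi_\cC(s)=\inf\{A_N(Q):A_N(P)\ge s\},\qquad 0<s<1.
\]
The infimum is over $N$, the finite sets of field values, and $P$. Proofs of the theorems are deferred to the Appendix.

\section{Accuracy when only marginal tables are known}

\subsection{A sharp bound for the independence model}

\begin{theorem}[Independent fields]\label{thm:ind}
If $Q$ is the product of the $p$ one-way marginals of $P$, then for every $N$
\begin{equation}\label{eq:ind}
A_N(P)\le\{p\,A_N(Q)\}^{1/p}.
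\end{equation}
This is sharp. More generally, $\Psi_\cC(s)=s^k/k$ for every sunflower of $k$ tables and every $s\in(0,1)$.
\end{theorem}

The proof does not need the population to be a random sample. If $P$ is the empirical distribution of a fixed population of $N$ entities with $M$ distinct vectors, then \eqref{eq:ind} holds with $M/N$ on the left.

The worst case for two fields is easy to describe. A fraction $1-s$ of the population shares one full name. The rest is divided equally among $n$ communities, each with its own names. Community $t$ has $L^t$ given names and $L^{n+1-t}$ surnames, combined uniformly at random. Take $N=\lceil L^{n+1/2}\rceil$ and let $L\to\infty$. Every community has far more full names than members, so $A_N(P)\to s$. Under independence, a name is rare only if it combines a given name from some community $t$ with a surname from some community $t'\le t$. Hence $A_N(Q)\to s^2(n+1)/(2n)$, which is close to $s^2/2$ for large $n$.

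Reading the United States figure of \cite{jld} as $A_N(Q)=0.28$, we get $A_N(P)\le\sqrt{0.56}<0.75$. Their conclusion that names cannot support nearly perfect linkage thus holds under arbitrary dependence.

There is no bound in the opposite direction. If two fields are equal and uniform on $L$ values, and $N=\lceil L^{3/2}\rceil$, then $A_N(P)\to0$ and $A_N(Q)\to1$.

\subsection{The effect of overlapping tables}

Agencies also publish cross-tabulations, such as given name by birth year, birth year by region, and region by surname. For decomposable families, the number of tables determines the exponent, and the pattern of overlaps affects only the constant.

\begin{theorem}[Decomposable tables]\label{thm:dec}
If $\cC$ is a decomposable family of $k$ tables, then for every $s\in(0,1)$
\[
\frac{s^k}{k!}\le\Psi_\cC(s)\le\frac{s^k}{k}.
\]
Equality holds on the left for the chain. Equality holds on the right if and only if $\cC$ is a sunflower.
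\end{theorem}

In particular $A_N(P)\le\{k!\,A_N(Q)\}^{1/k}$, however many fields the tables contain. This too holds for a fixed population, with $M/N$ on the left. The three tables just mentioned form a chain, so for them the sharp bound is $A_N(P)^3\le6A_N(Q)$.

The proof also gives an inequality that does not involve linkage. Call $h$ \emph{additive} if $h(x)=\sum_{C\in\cC}h_C(x_C)$ for real functions $h_C$. For decomposable $\cC$ and additive $h$,
\begin{equation}\label{eq:tail}
Q(h\ge0)\ge P(h\ge0)^k/k!,
\end{equation}
and for the chain the right side cannot be improved.

\subsection{Case where the tables are not decomposable}

One might expect a richer model to give a safer estimate. The next result shows that the guarantee is lost entirely once the family is not decomposable.

\begin{theorem}[Infeasibility result for non-decomposable tables]\label{thm:nondec}
Suppose $\cC$ is not decomposable. For every $\varepsilon>0$ there are $N$ and $P$, with fit $Q$, such that
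\[
A_N(P)>1-\varepsilon,\qquad A_N(Q)<\varepsilon.
\]
Thus $\Psi_\cC(s)=0$ for all $s\in(0,1)$.
\end{theorem}

The simplest example is the model of no three-way interaction, fitted to the three two-way tables of three fields. It can report that almost nobody is linkable when almost everybody is. By Theorem \ref{thm:ind}, the cruder independence model reports at least $(1-\varepsilon)^3/3$ for the same population.

Decomposability is classically the condition under which pairwise consistent tables always have a joint distribution \cite{vorobev,bfmy}. That is not the obstruction here, since $P$ and $Q$ both exist and have the same tables.

\subsection{Analysis of noisy fields}

We now turn to the mixture model of \cite{jld}. The entities have means $\mu_1,\ldots,\mu_N\in\mathbb R^p$, drawn independently from an arbitrary distribution $P$. A record from an entity with mean $x$ has density
\[
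\phi(y\mid x)=\prod_{j=1}^p\phi_j(y_j\mid x_j),
\]
where the $\phi_j$ are jointly measurable. Gaussian noise with a common diagonal covariance is the main example. With the means known, a record from a uniformly chosen entity is best assigned by maximum likelihood. The probability that it is assigned correctly is
\[
A^\phi_N(P)=\frac1N\,\E\int\max_{i\le N}\phi(y\mid\mu_i)\,dy.
\]

\begin{theorem}[Noisy fields]\label{thm:noise}
Let $Q$ be the product of the one-way marginals of $P$, and let $s=A_N^\phi(P)$. Then
\[
A^\phi_N(Q)\ge\frac{s^p}{p}\left(1-\frac{s^{p(p-1)}}8\right).
\]
\end{theorem}

For finitely supported distributions and Gaussian noise, $A_N^\phi\to A_N$ as the variances tend to zero. By Theorem \ref{thm:ind}, no bound larger than $s^p/p$ is therefore possible. So Theorem \ref{thm:noise} is within a factor $7/8$ of optimal for all $s$, and is asymptotically exact as $s\to0$.

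Theorem \ref{thm:dec} has no such extension. Let $x_1,x_3$ be independent and uniform on $\{0,1\}^n$, and let $x_2=x_1+x_3\in\{0,1,2\}^n$. Suppose $x_1$ and $x_3$ are recorded exactly and the record of $x_2$ is pure noise. Under the chain fit, the $n$ coordinate pairs of $(x_1,x_3)$ are independent with probabilities $(3,1,1,3)/8$, so each has entropy below $1.82$ bits. Under $P$ each has $2$ bits. For $N=\lceil2^{1.9n}\rceil$, the law of large numbers gives $A_N^\phi(P)\to1$ and $A_N^\phi(Q)\to0$.

\section{Entity resolution with heavy-tailed names}

The extremal distributions above are built for the purpose, so it is worth seeing what happens in a standard model. Let $X_1,X_2\in\{1,2,\ldots\}$ be the frequency ranks of a given name and a surname, with
\begin{equation}\label{eq:zipf}
\pr(X_j\ge i)=i^{-\gamma},\qquad\gamma>0.
\end{equation}
The Gaussian copula model sets $X_j=\lfloor\{1-\Phi(Z_j)\}^{-1/\gamma}\rfloor$, where $(Z_1,Z_2)$ is standard bivariate normal with correlation $\rho$. For $\rho>0$, rare given names tend to accompany rare surnames.

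\begin{theorem}[Power-law fields]\label{thm:zipf}
There are constants $c,c'>0$, depending only on $\gamma$, such that every $P$ with marginals \eqref{eq:zipf} satisfies
\[
cN^{-\gamma/(1+\gamma)}\le A_N(P)\le c'N^{-\gamma/(2+\gamma)}.
\]
For the Gaussian copula with fixed $\rho\in[0,1)$,
\[
A_N(P)=N^{-\gamma/(1+\rho+\gamma)+o(1)}\qquad(N\to\infty).
\]
\end{theorem}

The lower bound is the classical occupancy rate for a single field \cite{karlin}. Independence, which is the case $\rho=0$, thus has the \emph{worst} exponent of any joint distribution, and the copulas with $0<\rho<1$ realize every exponent strictly between the worst and the best. For $\gamma=1$, accuracy decays like $N^{-1/2}$ under independence and like $N^{-2/5}$ when $\rho=1/2$, up to factors $N^{o(1)}$.

\section{Discussion}

An accuracy figure computed from marginal tables need not be an upper bound on what linkage can achieve. It can be converted into one exactly when the tables are decomposable, and the conversion takes a $k$th root. An analyst who wants to certify that linkage is hard, or that a release is safe, should therefore fit a small number of large, decomposable tables and apply Theorem \ref{thm:ind} or \ref{thm:dec}. Adding a table that closes a cycle can remove the guarantee.

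Our sharpness statements range over all population sizes and all tables, and the extremal examples are large. Particular tables may support a smaller ceiling than their fitted accuracy alone does. We have not determined $\Psi_\cC$ exactly for general decomposable families, and we do not know whether the correction term in Theorem \ref{thm:noise} is needed.

\begin{thebibliography}{99}\small

\bibitem{agrawal} S. Agrawal, Y. Ding, A. Saberi and Y. Ye. Price of correlations in stochastic optimization. \emph{Operations Research}, 60:150--162, 2012.

\bibitem{barman} S. Barman and O. Fawzi. Algorithmic aspects of optimal channel coding. \emph{IEEE Transactions on Information Theory}, 64:1038--1045, 2018.

\bibitem{bfmy} C. Beeri, R. Fagin, D. Maier and M. Yannakakis. On the desirability of acyclic database schemes. \emph{Journal of the ACM}, 30:479--513, 1983.

\bibitem{bravo} G. Bravo-Hermsdorff, R. Busa-Fekete, L. M. Gunderson, A. Mu\~noz Medina and U. Syed. Statistical anonymity: quantifying reidentification risks without reidentifying users. arXiv:2201.12306, 2022.

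\bibitem{carey} C. Carey et al. Measuring re-identification risk. arXiv:2304.07210, 2023.

\bibitem{delapena} V. H. de la Pe\~na, H. Yao and D. Alemayehu. Sharp decoupling inequalities for the variances and second moments of sums of dependent random variables. arXiv:2512.19063, 2025.

\bibitem{dobra} A. Dobra and S. E. Fienberg. Bounds for cell entries in contingency tables given marginal totals and decomposable graphs. \emph{Proceedings of the National Academy of Sciences}, 97:11885--11892, 2000.

\bibitem{golle} P. Golle. Revisiting the uniqueness of simple demographics in the US population. In \emph{ACM Workshop on Privacy in the Electronic Society}, 2006.

\bibitem{jld} J. E. Johndrow, K. Lum and D. B. Dunson. Theoretical limits of record linkage and microclustering. arXiv:1703.04955, 2017.

\bibitem{karlin} S. Karlin. Central limit theorems for certain infinite urn schemes. \emph{Journal of Mathematics and Mechanics}, 17:373--401, 1967.

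\bibitem{kontorovich} A. Kontorovich. Decoupling maximal inequalities. arXiv:2302.14150, 2023.

\bibitem{lauritzen} S. L. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.

\bibitem{rocher} L. Rocher, J. M. Hendrickx and Y.-A. de Montjoye. Estimating the success of re-identifications in incomplete datasets using generative models. \emph{Nature Communications}, 10:3069, 2019.

\bibitem{skinner} C. Skinner and N. Shlomo. Assessing identification risk in survey microdata using log-linear models. \emph{Journal of the American Statistical Association}, 103:989--1001, 2008.

\bibitem{takemura} A. Takemura and Y. Endo. Evaluation of per-record identification risk and swappability of records in a microdata set via decomposable models. arXiv:math/0603609, 2006.

\bibitem{vorobev} N. N. Vorob'ev. Consistent families of measures and their extensions. \emph{Theory of Probability and Its Applications}, 7:147--163, 1962.

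\bibitem{yassaee} M. H. Yassaee, M. R. Aref and A. Gohari. A technique for deriving one-shot achievability results in network information theory. In \emph{IEEE International Symposium on Information Theory}, 2013.

\bibitem{yu} X. Yu, C. Zuzarte and K. C. Sevcik. Towards estimating the number of distinct value combinations for a set of attributes. In \emph{ACM Conference on Information and Knowledge Management}, 2005.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorems \ref{thm:ind} and \ref{thm:dec}: lower bounds on $\Psi_\cC$}

Let $\lambda(t)=(1+e^{-t})^{-2}$, an increasing function. We use the following fact:
\begin{equation}\label{eq:four}
t_1+\cdots+t_n=0,\quad n\ge4\qquad\Longrightarrow\qquad\sum_{i=1}^n\lambda(t_i)\ge1.
\end{equation}
The case $n=4$ is a known competition inequality, usually attributed to V.~C\^irtoaje. To prove it, note that for $a,b>0$
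\[
\frac1{(1+a)^2}+\frac1{(1+b)^2}-\frac1{1+ab}=\frac{ab(a-b)^2+(1-ab)^2}{(1+a)^2(1+b)^2(1+ab)}\ge0.
\]
Hence $\lambda(t)+\lambda(t')\ge(1+e^{-t-t'})^{-1}$. The four largest $t_i$ have a nonnegative sum. Split them into two pairs, and use $(1+e^{-u})^{-1}+(1+e^{-v})^{-1}\ge1$ for $u+v\ge0$.

We also use a standard Latin square device, which we call \emph{cyclic exchange}. Let $X^1,\ldots,X^k$ be independent with law $W$, each consisting of $k$ blocks. Let the $i$th block of $\widetilde X^l$ be the $i$th block of $X^{i+l}$, with superscripts read modulo $k$. Then the law of each $\widetilde X^l$ is the product of the block marginals of $W$, and every block of every $X^l$ is used exactly once.

\begin{lemma}\label{lem:soft}
Let $\cC$ be decomposable, let $h$ be additive, and let $0\le w(x)\le P(x)$ with $\sum_xw(x)=s$. Then
\begin{equation}\label{eq:soft}
\sum_xQ(x)\lambda\{h(x)\}+\sum_xw(x)\lambda\{-h(x)\}\ge\frac{s^k}{k!}.
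\end{equation}
If $\cC$ is a sunflower, the right side can be replaced by $s^k/k$.
\end{lemma}

\begin{proof}
\emph{Disjoint tables.} We may assume $s>0$. Put $W=w/s$ and $R=\prod_iW_{C_i}$, and apply cyclic exchange to $W$ with blocks $C_1,\ldots,C_k$. Additivity gives $\sum_lh(\widetilde X^l)=\sum_lh(X^l)$. By \eqref{eq:four} with $n=2k$,
\[
\sum_l\lambda\{h(\widetilde X^l)\}+\sum_l\lambda\{-h(X^l)\}\ge1.
\]
Taking expectations, $\E_R\lambda(h)+\E_W\lambda(-h)\ge1/k$. Multiply by $s^k$, and use $s^kR\le Q$ and $s^kW\le w$.

\emph{Sunflowers.} Let $S$ be the set of common fields. Given $x_S=z$, the fit is the product of the conditional marginals on the disjoint sets $C_i\setminus S$. Apply the previous case to $P(\cdot\mid z)$ and $w(\cdot,z)/P_S(z)$, whose mass we call $s_z$. The left side of \eqref{eq:soft} is then at least $\sum_zP_S(z)s_z^k/k$. This is at least $s^k/k$ by Jensen's inequality.

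\emph{Decomposable families.} We use induction on $k$. Any two tables form a sunflower, so let $k\ge3$. Put $V=C_1\cup\cdots\cup C_{k-1}$ and $S=S_k$. By \eqref{eq:markov}, $Q_V$ is the fit of $P_V$ for the first $k-1$ tables. For $0<u<1$, let $q_u(z)$ be the $u$-quantile of $h_{C_k}(x_{C_k})$ under $P$ given $x_S=z$, with $q_u(z)=0$ if $P_S(z)=0$. Define
\[
h^u(x_V)=\sum_{i<k}h_{C_i}(x_{C_i})+q_u(x_S).
\]
Since $S$ lies in an earlier table, $h^u$ is additive for the first $k-1$ tables. Under $Q$, the law of $x_{C_k}$ given $x_V$ is $P(x_{C_k}\mid x_S)$. Hence
\[
\E_Q\lambda(h)=\int_0^1\E_{Q_V}\lambda(h^u)\,du.
\]
Let $w^u$ be the $V$-marginal of the restriction of $w$ to the event $\{h_{C_k}(x_{C_k})\le q_u(x_S)\}$. This event has $P$-probability at least $u$. So $w^u\le P_V$, and $w^u$ has mass at least $(s-1+u)_+$. On the event we have $h\le h^u$, so $\sum w^u\lambda(-h^u)\le\sum w\lambda(-h)$. The induction hypothesis now gives
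\[
\E_{Q_V}\lambda(h^u)+\sum_xw(x)\lambda\{-h(x)\}\ge\frac{(s-1+u)_+^{k-1}}{(k-1)!}.
\]
Integrating over $u$ proves \eqref{eq:soft}.
\end{proof}

To deduce the lower bounds, take $w(x)=[1-\{1-P(x)\}^N]/N$. This has mass $A_N(P)$ and satisfies $w\le\min(P,1/N)$. By \eqref{eq:markov}, the support of $Q$ contains that of $P$, and on the support of $Q$ the function $-\log\{NQ(x)\}$ agrees with an additive function $h$. For $x$ in this support, write $r=NQ(x)$. Then
\begin{align*}
Q(x)\lambda\{h(x)\}+w(x)\lambda\{-h(x)\}
&\le\frac1N\left\{\frac r{(1+r)^2}+\frac{r^2}{(1+r)^2}\right\}\\
&=\frac1N\,\frac r{1+r}\le\frac{1-\{1-Q(x)\}^N}N,
\end{align*}
because $\{1-Q(x)\}^N\le e^{-r}\le1/(1+r)$. Sum over $x$ and apply Lemma \ref{lem:soft}. This gives $A_N(Q)\ge A_N(P)^k/k!$ for decomposable families and $A_N(Q)\ge A_N(P)^k/k$ for sunflowers.

For a fixed population, take instead $w=1/N$ on each of its $M$ distinct vectors. To obtain \eqref{eq:tail}, let $w$ be the restriction of $P$ to $\{h\ge0\}$, apply the lemma to $B(h+\varepsilon)$ for a sufficiently small $\varepsilon>0$, and let $B\to\infty$.

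\subsection{Proof of Theorems \ref{thm:ind} and \ref{thm:dec}: sharpness}

In this subsection $\cC$ need not be decomposable. Call $(P,Q)$ a \emph{fitted pair} if $P$ and $Q$ have the same tables and $Q(x)=\prod_C\psi_C(x_C)$ for nonnegative functions $\psi_C$. Then $Q$ is the fit of $P$. Indeed, $\psi_C>0$ wherever $P_C>0$. So any $P'$ with these tables is supported within the support of $Q$ and satisfies $\E_{P'}\log Q=\E_Q\log Q$. The entropy of $Q$ therefore exceeds that of $P'$ by the Kullback--Leibler divergence of $P'$ from $Q$.

We attach a label to each table by additive secret sharing. Let $G$ be a finite abelian group. Given $x$ and labels $t=(t_C)_{C\in\cC}$ in $G$, draw \emph{shares} $(y_{C,j})_{j\in C}$ uniformly subject to $\sum_{j\in C}y_{C,j}=t_C$, independently for each $C$. Enlarge field $j$ to hold $x_j$ and the shares $y_{C,j}$ for all $C\ni j$. Any function of $(x_C,t_C)$ is then a function of the enlarged fields in $C$.

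\begin{lemma}\label{lem:share}
Let $(P,Q)$ be a fitted pair, and let $\bar P(x,t)$ be any law with $x$-marginal $P$. Put $\bar Q(x,t)=Q(x)\prod_C\bar P(t_C\mid x_C)$. Then the laws of the enlarged fields under $\bar P$ and $\bar Q$ form a fitted pair.
\end{lemma}

\begin{proof}
No table contains another. So the enlarged fields in $C$ hold $x_C$, all shares of $t_C$, and a proper subset of the shares of each other label. These proper subsets consist of independent uniform variables, independent of $(x,t)$ and of the shares of $t_C$. The enlarged table is therefore determined by the law of $(x_C,t_C)$, which is the same under $\bar P$ and $\bar Q$. Finally, the enlarged law under $\bar Q$ is proportional to $Q(x)\prod_C\bar P(t_C=\sum_{j\in C}y_{C,j}\mid x_C)$, which has the required product form.
\end{proof}

Call $(a,b)$ \emph{attainable} if $a=P(h\ge0)$ and $b=Q(h\ge0)$ for some fitted pair $(P,Q)$ and additive $h$.

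\begin{lemma}\label{lem:transfer}
Suppose $(1,b_n)$ is attainable for each $n\ge2$, and $\limsup b_n\le b$. Then $\Psi_\cC(s)\le bs^k$ for all $s\in(0,1)$.
\end{lemma}

\begin{proof}
First, if $(1,b_n)$ is attainable, so is $(s,s^kb_n)$. In Lemma \ref{lem:share}, let all labels equal one Bernoulli$(s)$ variable independent of $x$. Under $\bar Q$ they become $k$ independent Bernoulli$(s)$ variables, independent of $x$. Now replace $h$ by $h-B\sum_C(1-t_C)$ with $B>\max|h|$.

Second, every attainable point is a limit of points $(A_N(P'),A_N(Q'))$ with $(P',Q')$ a fitted pair. Multiplying every $h_C$ by the same large constant and rounding up does not change the set $\{h\ge0\}$. We may therefore assume that the $h_C$ take integer values in $[-B,B]$, for an integer $B\ge1$. Take $G=\Z_L^{2B}$. Given $x$, let the labels be independent, with $t_C$ uniform on a subset of $G$ that depends only on $x_C$ and has size $L^{B+h_C(x_C)}$. Let $(P',Q')$ be the enlarged pair.

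Under both laws, given $x$, the shares are uniform on a set of size $L^{D+h(x)}$, where $D=kB+2B\sum_C(|C|-1)$. Put $g_N(q)=\{1-(1-q)^N\}/(Nq)$, so that
\[
\frac1{1+Nq}\le g_N(q)\le\min\left(1,\frac1{Nq}\right),\qquad
A_N(P')=\sum_{x:P(x)>0}P(x)\,g_N\{P(x)L^{-D-h(x)}\}.
\]
Take $N=\lceil L^{D-1/2}\rceil$ and let $L\to\infty$. The factor $g_N$ tends to $1$ if $h(x)\ge0$ and to $0$ if $h(x)\le-1$. Thus $A_N(P')\to P(h\ge0)$, and likewise $A_N(Q')\to Q(h\ge0)$.

Together these steps give $\Psi_\cC(s)\le(s')^kb_n$ for every $s'\in(s,1)$ and every $n$. Let $s'\downarrow s$ and $n\to\infty$.
\end{proof}

Both examples below use the following function of integers $a_1,\ldots,a_k$:
\[
H(a_1,\ldots,a_k)=(k-1)k^{a_1}-\sum_{i=2}^kk^{a_i}.
\]
It is nonnegative exactly when $a_1\ge a_i$ for all $i$.

\paragraph{An arbitrary family.} Fix a field $j$, and number the tables so that those containing $j$ are $C_1,\ldots,C_d$. Let $x_j$ be uniform on $\{0,\ldots,n-1\}$, let the other fields be constant, and take $Q=P$. Under $\bar P$, let every label equal $nx_j+T$, where $T$ is independent and uniform on $\{0,\ldots,n-1\}$. We identify $\{0,\ldots,n^2-1\}$ with $\Z_{n^2}$. The function $h=H(t_{C_1},\ldots,t_{C_k})$ is additive in the enlarged fields and vanishes under $\bar P$.

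Under $\bar Q$ we have $t_{C_i}=nx_j+T_i$ for $i\le d$ and $t_{C_i}=nU_i+T_i$ for $i>d$. Here $x_j$ and all the $T_i,U_i$ are independent and uniform on $\{0,\ldots,n-1\}$. The event $h\ge0$ requires $T_1\ge T_i$ for $i\le d$ and $x_j\ge U_i$ for $i>d$. The probability of these requirements tends to $1/\{d(k-d+1)\}$. By Lemmas \ref{lem:share} and \ref{lem:transfer},
\[
\Psi_\cC(s)\le\frac{s^k}{d(k-d+1)}=\frac{s^k}{k+(d-1)(k-d)}.
\]
This is at most $s^k/k$. If $\cC$ is not a sunflower, some field has $1<d<k$, and the bound is strictly smaller.

\paragraph{The chain.} Let $L=n^{k+2}$, and let $(a,t)$ be uniform on $\{1,\ldots,L\}\times\{0,\ldots,n-1\}$. Let $P$ be the law of
\[
x_j=a-n^jt,\qquad j=1,\ldots,k+1,
\]
and let $Q$ be the Markov chain \eqref{eq:markov}. Any two consecutive fields determine $(a,t)$. Write $(a_i,t_i)$ for the value determined by $(x_i,x_{i+1})$, defined arbitrarily on cells of probability zero. Then $h=H(a_1,\ldots,a_k)$ is additive and vanishes under $P$.

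Under $Q$, the pair $(a_1,t_1)$ is uniform. Given the first $i$ pairs, $(a_{i+1},t_{i+1})$ is uniform among the admissible pairs that give the same $x_{i+1}$, that is, those with
\[
a_{i+1}-a_i=n^{i+1}(t_{i+1}-t_i).
\]
It follows that $|a_i-a_1|\le(n-1)\sum_{l=2}^in^l<n^{i+1}$. If $n^{k+1}<a_1\le L-n^{k+1}$, the constraint $1\le a_i\le L$ never binds. Given such an $a_1$, the variables $t_1,\ldots,t_k$ are therefore independent and uniform.

If $t_{i+1}>t_i$, then $a_{i+1}\ge a_i+n^{i+1}>a_1$, and so $h<0$. Thus $h\ge0$ requires $t_1\ge\cdots\ge t_k$, and
\[
Q(h\ge0)\le\frac2n+n^{-k}\binom{n+k-1}{k}\longrightarrow\frac1{k!}.
\]
Lemma \ref{lem:transfer} gives $\Psi_\cC(s)\le s^k/k!$, and the first step of its proof shows that \eqref{eq:tail} is sharp. This completes the proof of Theorems \ref{thm:ind} and \ref{thm:dec}.

\subsection{Proof of Theorem \ref{thm:nondec}}

By Lemma \ref{lem:transfer}, it suffices to show that $(1,b_n)$ is attainable with $b_n\le2/n$.

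\paragraph{Three fields.} Let $U$ be a uniform vector in $\Z_n^n$, with coordinates indexed by $\Z_n$, and let $J\in\Z_n$ be independent and uniform. Define $V$ by
\[
V_J=U_J,\qquad V_l=U_l+1\pmod n\quad(l\ne J).
\]
Let $P$ be the law of $(U,V,I)$ with $I=J$. Let $Q$ be its law when $I$ is uniform and independent of $(U,V)$. Each of $U$ and $V$ is independent of $J$, so $P$ and $Q$ have the same two-way tables. Moreover $Q(u,v,i)$ depends only on $(u,v)$.

Representing residues by $0,\ldots,n-1$, put $h=U_I-V_I$. Under $P$ we have $h=0$. Under $Q$ we have $h=-1$ unless $I=J$ or $U_I=n-1$. Thus $Q(h\ge0)\le2/n$.

\paragraph{A general family.} Form the graph that joins two fields when they appear in a common table. By \cite{bfmy}, $\cC$ is decomposable if and only if this graph has no chordless cycle of length at least four and every clique of the graph lies in a table. So there are two cases. In each we place the example on fields renumbered $1,\ldots,m$ and make all other fields constant.

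Suppose first that $1,\ldots,m$ is a chordless cycle with $m\ge4$. Put $x_1=U$, $x_2=V$ and $x_3=\cdots=x_m=I$. A table contains at most two fields of the cycle, so the tables agree under the two laws. The second law is
\[
n^{-1}Q_{U,V}(x_1,x_2)\prod_{l=3}^{m-1}\mathbf 1\{x_l=x_{l+1}\},
\]
which has product form because each edge of the cycle lies in a table. The terms $U_I$ and $V_I$ are functions of $(x_m,x_1)$ and $(x_2,x_3)$, so $h$ is additive.

Otherwise, let $\{1,\ldots,m\}$ be a minimal clique lying in no table. Then $m\ge3$, every table omits one of these fields, and every $m-1$ of them lie in a table. Let $x_4,\ldots,x_m$ be uniform elements of $\Z_n^n\times\Z_n^n\times\Z_n$, independent of each other and of $(U,V,I)$, and put
\[
(x_1,x_2,x_3)=(U,V,I)+x_4+\cdots+x_m.
\]
If a field $l\ge4$ is omitted, the remaining fields are jointly uniform under both laws. If one of the first three is omitted, the remaining fields are a bijective function of $x_4,\ldots,x_m$ and two of $U,V,I$. Hence the tables agree. The second law is proportional to $Q_{U,V}(U,V)$, which is a function of the fields other than $x_3$. Likewise $U_I$ is a function of the fields other than $x_2$, and $V_I$ of those other than $x_1$. So we again have a fitted pair and an additive $h$.

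\subsection{Proof of Theorem \ref{thm:noise}}

We turn the optimal rule for $P$ into a randomized rule for $Q$. The construction is in the spirit of the rounding argument of \cite{barman}, and the use of Jensen's inequality for a randomized likelihood rule is from \cite{yassaee}.

Let the means be drawn from $P$, and break likelihood ties uniformly. Let $\delta(x,y)$ be the probability that a record with value $y$ is assigned to entity $1$, given $\mu_1=x$. By symmetry,
\begin{equation}\label{eq:sym}
\int\delta(x,y)P(dx)=1/N\qquad\text{for every }y,
\end{equation}
and $W(dx,dy)=s^{-1}\delta(x,y)\phi(y\mid x)P(dx)\,dy$ is a probability measure. Since $\delta\le1$, its marginal on $(x_j,y_j)$ has the form
\[
W_j(dx_j,dy_j)=s^{-1}\delta_j(x_j,y_j)\phi_j(y_j\mid x_j)P_j(dx_j)\,dy_j,\qquad0\le\delta_j\le1.
\]
Let $q_j(y_j)=s^{-1}\int\delta_j\phi_j\,dP_j$ be the density of $y_j$ under $W$. Put $R=\prod_jW_j$ and
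\[
r(x,y)=Ns^p\prod_{j=1}^p\frac{q_j(y_j)}{\phi_j(y_j\mid x_j)}.
\]
Each factor is positive and finite almost surely under both $W$ and $R$. By \eqref{eq:sym},
\begin{equation}\label{eq:mean}
\E_Wr\le Ns^{p-1}\iint\delta(x,y)\prod_jq_j(y_j)\,P(dx)\,dy=s^{p-1}.
\end{equation}

Now let the means be drawn from $Q$. Given a record $y$, retain each entity $i$ independently with probability $\Delta(\mu_i,y)$, where $\Delta=\prod_j\delta_j$. Then choose a retained entity with probability proportional to its likelihood. If no retained entity has positive likelihood, count the assignment as a failure.

Suppose the record comes from entity $1$. The law of $(\mu_1,y)$, restricted to the event that this entity is retained, is $\Delta(x,y)\phi(y\mid x)Q(dx)\,dy=s^pR(dx,dy)$. Given $(\mu_1,y)$ and this event, the total likelihood of the other retained entities has mean $(N-1)s^p\prod_jq_j(y_j)$. By Jensen's inequality and the optimality of maximum likelihood,
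\begin{equation}\label{eq:rc}
A_N^\phi(Q)\ge s^p\,\E_R\frac1{1+r}.
\end{equation}

Next, for positive numbers $r_1\le\cdots\le r_p$ with product $Z$,
\begin{equation}\label{eq:eight}
\sum_{l=1}^p\frac1{1+r_l}\ge1-\frac{r_1r_2-1}{(1+r_1)(1+r_2)}\ge1-\frac Z8.
\end{equation}
The first step keeps only two terms. The second is clear if $r_1r_2\le1$. Otherwise write $r_1r_2=v^2$ with $v>1$. Then $r_l>1$ for $l\ge2$, so $v^2\le Z$, and the fraction is at most
\[
\frac{v^2-1}{(1+v)^2}\le\frac{v-1}2\le\frac{v^2}8.
\]

Apply cyclic exchange to $p$ independent samples $X^l$ from $W$, with blocks $(x_j,y_j)$. Since $r$ is a product over blocks, $\prod_lr(\widetilde X^l)=\prod_lr(X^l)$. By \eqref{eq:mean}, this has mean at most $s^{p(p-1)}$. Applying \eqref{eq:eight} to the numbers $r(\widetilde X^l)$ and taking expectations gives
\[
p\,\E_R\frac1{1+r}\ge1-\frac{s^{p(p-1)}}8.
\]
Combining this with \eqref{eq:rc} proves the theorem.

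\subsection{Proof of Theorem \ref{thm:zipf}}

A value of probability at least $1/N$ appears in the sample with probability at least $1-e^{-1}$. Since $\pr(X_1=i)\ge\gamma(i+1)^{-1-\gamma}$ and $M\ge1$, the first field alone gives $\E M\ge cN^{1/(1+\gamma)}$. For the upper bound, count the cells in $\{1,\ldots,R\}^2$ and the entities outside it. This gives $\E M\le R^2+2NR^{-\gamma}$, and we take $R=\lceil N^{1/(2+\gamma)}\rceil$.

For the Gaussian copula, put $\beta=\gamma/(1+\rho)$. We must show that $\E M=N^{1/(1+\beta)+o(1)}$. The variables $V_j=\{1-\Phi(Z_j)\}^{-1/\gamma}$ have joint density
\[
\frac{\gamma^2(v_1v_2)^{-1-\gamma}}{\sqrt{1-\rho^2}}\exp\left\{\frac{2\rho z_1z_2-\rho^2(z_1^2+z_2^2)}{2(1-\rho^2)}\right\},\qquad1-\Phi(z_j)=v_j^{-\gamma}.
\]
Uniformly on $[R,2R]^2$ we have $z_j=\{1+o(1)\}(2\gamma\log R)^{1/2}$ as $R\to\infty$. The density there is therefore $R^{-2-2\beta+o(1)}$. Fix a small $\varepsilon>0$, and take integers $R$ with $R^2\sim N^{1/(1+\beta)-\varepsilon}$. For large $N$, each of the $R^2$ unit cells in this square has probability at least $1/N$. Hence $\E M\ge(1-e^{-1})R^2$.

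Conversely, $-\log\{1-\Phi(z)\}\le(1+\varepsilon)z^2/2+C_\varepsilon$ for all real $z$ and some constant $C_\varepsilon$. The covariance matrix of $(Z_1,Z_2)$ has largest eigenvalue $1+\rho$, so $(Z_1^2+Z_2^2)/2\le(1+\rho)\xi$ for a standard exponential variable $\xi$. Thus
\[
\log(X_1X_2)\le(1+\varepsilon)\xi/\beta+2C_\varepsilon/\gamma,
\]
and $\pr(X_1X_2>T)\le C'_\varepsilon T^{-\beta/(1+\varepsilon)}$ for $T\ge1$. At most $T(1+\log T)$ cells $(i,i')$ have $ii'\le T$. Therefore
\[
\E M\le T(1+\log T)+C'_\varepsilon NT^{-\beta/(1+\varepsilon)}.
\]
Take $T=N^{1/(1+\beta)}$. Since $\varepsilon$ is arbitrary, the two bounds give the result.

\end{document}
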